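# A short proof of well-posedness for a non-exchangeable replicator mean field game with a large discount rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the existence and uniqueness theorem of Yoshioka, Tsujimura, and Tanaka for a stationary mean field game with non-exchangeable agents. The utility takes values in $[0,\bar U]$, is equicontinuous in action and type, and is $L_U$-Lipschitz continuous in total variation. The initial distribution depends continuously on the type. Adding $\bar U$ times the unknown to both sides of each equation turns the game into a single self-map of the set of admissible pairs. This map is a contraction when the discount rate satisfies $\delta>2\bar U+L_U$, which includes every case covered by the original proof. The same estimate gives existence for $\delta>2\bar U$, whatever the value of $L_U$. The original statement omits a restriction involving $L_U$ that its proof uses, and we show by example that uniqueness can fail if $L_U>\delta$. Well-posedness of the associated replicator dynamic also follows, as does convergence of the original numerical iteration for $\delta>2\bar U+L_U$ and small steps.

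**Keywords:** Mean field game; Replicator dynamic; Non-exchangeable agents; Uniformization; Fixed point

## 1. Introduction

### 1.1 Research background

In the replicator dynamic (RD), an action spreads at a rate equal to its advantage over the population average. With a continuum of actions, the RD is a differential equation for measures. Its theory in the total variation (TV) norm was developed by Oechssler and Riedel [10] and is surveyed by Mendoza-Palacios and Hernández-Lerma [9]. Yoshioka [13] related replicator-type dynamics to mean field games (MFGs), in which agents also take future utility into account.

Yoshioka, Tsujimura, and Tanaka [15] formulated an RD and a stationary MFG for a continuum of agent types. Their MFG couples a Fokker–Planck (FP) equation with a Hamilton–Jacobi–Bellman (HJB) equation, and their main theorem (Proposition 4 in [15]) is its unique solvability. Later work treats non-exchangeable logit dynamics [14], but we know of no other proof of this theorem.

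The proof in [15] has three stages, which occupy Eqs. (42)–(67) there. First, the HJB equation is solved for a frozen measure, using an a priori bound, a truncation, and a contraction. Second, the FP equation is solved for a frozen value function, using another truncation, another contraction, and a computation of the total mass. Third, stability estimates for the two solution operators are combined into a further contraction.

### 1.2 Aim and contribution

Our aim is to replace these stages with one contraction. We write the MFG as the fixed-point equation of an explicit map whose value is a convex combination of two admissible pairs. Positivity, unit mass, and the bounds on the value function then hold by convexity. Truncations, a priori bounds, and intermediate solution operators are all unnecessary. The whole argument consists of **Lemma 1** and the two inequalities (13), and it uses no result of [15].

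The statement of the theorem needs a correction. Proposition 4 in [15] asserts existence and uniqueness for $\delta>\frac{3+\sqrt5}{2}\bar U$, but its proof also takes $\delta$ large in terms of $L_U$. We prove existence throughout the printed range, and uniqueness in a range containing the one reached by that proof (**Proposition 2**, **Remark 2**). Uniqueness throughout the printed range is false (**Proposition 3**).

The tools are not new. Adding a constant rate to both sides of a Bellman equation is the uniformization of Lippman [8] and Serfozo [11]. The corresponding device for differential equations in convex sets appears in Brezis [5], and Ambrosio et al. [1] applied that theory to RDs. Simultaneous contraction in the value function and the distribution was used for discrete-time MFGs by Gomes et al. [6] and Anahtarcı et al. [2]. Aydın and Saldi [3] added a rescaling of one component, as we do. Finally, our map is one step of the numerical iteration of [15] with a particular step size, and Proposition 6 there shows that smaller steps preserve positivity and mass on a grid. Our contribution is to show that this step also preserves the exact bound $\bar U$ and contracts, so that it proves the theorem directly.

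**Section 2** fixes the setting and treats the RD. **Section 3** contains the main result. **Section 4** concerns the numerical iteration, and **Section 5** concludes. The **Appendix** gives the auxiliary results (**Section A.1**) and the proofs (**Section A.2**).

## 2. Replicator dynamic

### 2.1 Preliminaries and model

The action space $\Omega$ and the type space $I$ are non-empty compact subsets of $[0,1]$. The model of [15] has $\Omega=I=[0,1]$, while finite sets occur in Section 4.

Let $\mathcal M$ be the Banach space of finite signed Borel measures on $\Omega$ with the TV norm $\|\nu\|=|\nu|(\Omega)$, and let $\mathcal P$ be the subset of probability measures. Let $\mathcal M^{(I)}$ be the Banach space of bounded maps $I\to\mathcal M$ with the norm $\|\mu\|=\sup_y\|\mu(y,\cdot)\|$. Its subset of $\mathcal P$-valued maps is $\mathcal P^{(I)}$. For real functions, $\|\cdot\|$ is the supremum norm.

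From now on we abbreviate $b=\bar U>0$ and $L=L_U\ge0$. Throughout the paper, the utility $U:\Omega\times I\times\mathcal P^{(I)}\to\mathbb R$ satisfies, for all arguments,

$$0\le U(x,y,\mu)\le b,\tag{1}$$

$$|U(x_1,y_1,\mu)-U(x_2,y_2,\mu)|\le\phi(|x_1-x_2|+|y_1-y_2|),\tag{2}$$

$$|U(x,y,\mu)-U(x,y,\nu)|\le L\|\mu-\nu\|,\tag{3}$$

where $\phi$ is continuous and non-decreasing with $\phi(0)=0$. These are the assumptions of [15], except that they are imposed there on all signed measures of norm at most 2.

We use the spaces

$$\mathbb Y=C(I,\mathcal M),\quad \mathbb W=C(I,\mathcal P),\quad \mathbb X=C(\Omega\times I),\quad \mathbb X_b=\{\Phi\in\mathbb X:0\le\Phi\le b\}.$$

We write $U[\mu]=U(\cdot,\cdot,\mu)\in\mathbb X_b$, $(a)_+=\max\{a,0\}$, and $\langle\Phi,\mu\rangle(y)=\int_\Omega\Phi(z,y)\,\mu(y,\mathrm dz)$. The RD is

$$\frac{\mathrm d\mu_t}{\mathrm dt}=\big(U[\mu_t]-\langle U[\mu_t],\mu_t\rangle\big)\mu_t,\tag{4}$$

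required to hold for every type and on every Borel subset of $\Omega$.

### 2.2 Well-posedness

The following is Proposition 1 in [15]. It comes from the same lemma as the main result, but is not needed for it.

***Proposition 1***

*Assume (1)–(3). For every $T>0$ and $\mu_0\in\mathcal P^{(I)}$, exactly one $\mu\in C([0,T],\mathcal P^{(I)})$ solves (4) with initial value $\mu_0$.*

The proof is given in **Section A.2**.

## 3. Mean field game

### 3.1 Formulation

Fix a discount rate $\delta>b$ and an initial distribution $\mu_0$. The MFG (Eqs. (24)–(25) in [15]) consists of the FP equation

$$m(y,\mathrm dx)=\frac{\delta}{\delta-\Phi(x,y)+\langle\Phi,m\rangle(y)}\,\mu_0(y,\mathrm dx)\tag{5}$$

and the HJB equation

$$\Phi(x,y)=U(x,y,m)+\frac1{2\delta}\int_\Omega\big(\Phi(z,y)-\Phi(x,y)\big)_+^2\,m(y,\mathrm dz).\tag{6}$$

Solutions $(m,\Phi)$ are sought in $\mathbb D=\mathbb W\times\mathbb X_b$, a non-empty closed convex subset of the Banach space $\mathbb Y\times\mathbb X$. Define

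$$\begin{aligned}A(m,\Phi)&=\big(b+\Phi-\langle\Phi,m\rangle\big)m,\\ B(m,\Phi)(x,y)&=b\,\Phi(x,y)+\frac12\int_\Omega\big(\Phi(z,y)-\Phi(x,y)\big)_+^2\,m(y,\mathrm dz).\end{aligned}\tag{7}$$

On $\mathbb D$, the denominator in (5) is at least $\delta-b>0$. Clear this denominator and add $bm$ to both sides. Multiply (6) by $\delta$ and add $b\Phi$ to both sides. This shows that (5)–(6) is equivalent to

$$(m,\Phi)=\mathbb T(m,\Phi):=\underbrace{\frac{\delta}{\delta+b}\big(\mu_0,U[m]\big)}_{P(m,\Phi)}+\underbrace{\frac{b}{\delta+b}\left(\frac{A(m,\Phi)}b,\frac{B(m,\Phi)}b\right)}_{Q(m,\Phi)}.\tag{8}$$

The advantage of this form is that both pairs in parentheses belong to $\mathbb D$ when $\mu_0\in\mathbb W$.

### 3.2 Mathematical analysis

The main result is as follows.

***Proposition 2***

*Assume (1)–(3) and $\mu_0\in\mathbb W$.*

*(a) If $\delta>2b+L$, then the MFG (5)–(6) has exactly one solution in $\mathbb W\times\mathbb X_b$.*

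*(b) If $\delta>2b$, then it has at least one solution in $\mathbb W\times\mathbb X_b$.*

*In both cases, $m(y,\cdot)$ is absolutely continuous with respect to $\mu_0(y,\cdot)$ for every solution and every $y\in I$.*

The proof is given in **Section A.2**.

***Remark 1*** The hypothesis $\mu_0\in\mathbb W$ is implicit in Proposition 4 of [15] and is written out in Proposition 5 there. It is also necessary. If a solution in $\mathbb D$ exists, then $\delta\mu_0=(\delta+b)m-A(m,\Phi)$ is continuous in $y$ by Lemma 1.

***Remark 2*** Part (a) alone contains every case proved in [15]. Besides $\delta>\frac{3+\sqrt5}2b$, that proof requires the constant in its Eq. (66),

$$C_\delta=\frac{2\delta L+b^2}{(\delta-b)^2-\delta b}+\frac{2b}{\delta},$$

to be less than 1. In this range the first denominator lies in $(0,\delta^2)$, so $C_\delta>2(L+b)/\delta$. Hence $C_\delta<1$ forces $\delta>2b+2L$. Since $\frac{3+\sqrt5}2>2$, part (b) supplies existence in the rest of the printed range.

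The next result shows that the term $L$ in part (a) cannot be dropped, nor replaced by $cL$ with a constant $c<1$.

***Proposition 3***

*Let $\Omega=I=[0,1]$ and $L>\delta>b>0$. There exist $\mu_0\in\mathbb W$ and a utility satisfying (1)–(3) on all of $\mathcal M^{(I)}$ for which (5)–(6) has at least two solutions in $\mathbb W\times\mathbb X_b$.*

The proof is given in **Section A.2**. For instance, $(b,\delta,L)=(1,3,4)$ meets the printed hypotheses of Proposition 4 in [15]. The example is a coordination game supported on two actions. Non-uniqueness in two-state MFGs is a familiar phenomenon [e.g., 4].

## 4. Numerical computation

When $\Omega$ and $I$ are finite grids, (5)–(6) is the discretized system (29)–(30) of [15]. Algorithm 1 there updates $p=(m,\Phi)$ with a pseudo-time step $\Delta t$. In the notation (7), its increments are

$$\Delta t\,\big(\delta\mu_0+A-(\delta+b)m\big)\quad\text{and}\quad\Delta t\,\big(\delta U[m]+B-(\delta+b)\Phi\big).$$

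The iteration is therefore

$$p^{(n+1)}=(1-\tau)p^{(n)}+\tau\,\mathbb T(p^{(n)}),\qquad\tau=(\delta+b)\Delta t.\tag{9}$$

Its convergence is not proved in [15], but follows at once from our argument.

***Proposition 4***

*Assume (1)–(3), $\mu_0\in\mathbb W$, $\delta>2b+L$, and $0<\Delta t\le(\delta+b)^{-1}$. From any $p^{(0)}\in\mathbb D$, the iterates (9) remain in $\mathbb D$ and converge geometrically to the solution of (5)–(6). The bound on the rate depends only on $\delta$, $b$, $L$, and $\Delta t$.*

The proof is given in **Section A.2**.

## 5. Conclusion

Under (1)–(3) and $\mu_0\in\mathbb W$, one Lipschitz estimate for one explicit map gives existence for the MFG when $\delta>2\bar U$, and uniqueness when $\delta>2\bar U+L_U$. Uniqueness can fail when $\delta<L_U$. We have not decided uniqueness for $L_U\le\delta\le2\bar U+L_U$, or existence for $\delta\le2\bar U$. The proof in [15] does not reach either range.

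## Appendix

### A.1 Auxiliary results

***Lemma 1***

*For $(m,\Phi)\in\mathcal P^{(I)}\times\mathbb X_b$, we have $A/b\in\mathcal P^{(I)}$ and $0\le B/b\le b$. If $m\in\mathbb W$, then $(A/b,B/b)\in\mathbb D$. For any two pairs in $\mathcal P^{(I)}\times\mathbb X_b$,*

$$\|A(m_1,\Phi_1)-A(m_2,\Phi_2)\|\le\tfrac52b\,\|m_1-m_2\|+\|\Phi_1-\Phi_2\|,\tag{10}$$

$$\|B(m_1,\Phi_1)-B(m_2,\Phi_2)\|\le\tfrac12b^2\|m_1-m_2\|+b\,\|\Phi_1-\Phi_2\|.\tag{11}$$

***Proof***

The maps $A$ and $B$ act on each type separately. We first consider a single type, so that $m\in\mathcal P$ and $\Phi\in C(\Omega,[0,b])$. Put $\nu=m_1-m_2$ and $\psi=\Phi_1-\Phi_2$.

The function $b+\Phi-\langle\Phi,m\rangle$ takes values in $[0,2b]$ and has $m$-average $b$. Thus $A/b\in\mathcal P$. Since $\nu$ has total mass zero,

$$A(m_1,\Phi_1)-A(m_2,\Phi_2)=\big(b+\Phi_1-\langle\Phi_1,m_1\rangle\big)\nu-\big\langle\Phi_1-\tfrac b2,\nu\big\rangle m_2+\big(\psi-\langle\psi,m_2\rangle\big)m_2.$$

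The first two terms have norms at most $2b\|\nu\|$ and $\frac b2\|\nu\|$. By the Cauchy–Schwarz inequality, the norm of the third is at most the standard deviation of $\psi$ under $m_2$, hence at most $\|\psi\|$. This proves (10).

Next, write

$$B(m,\Phi)(x)=\int_\Omega g\big(\Phi(x),\Phi(z)\big)\,m(\mathrm dz),\qquad g(s,t)=bs+\tfrac12(t-s)_+^2.\tag{12}$$

On $[0,b]^2$, the partial derivatives of $g$ are $b-(t-s)_+$ and $(t-s)_+$. They are non-negative and sum to $b$. Hence $0=g(0,0)\le g\le g(b,b)=b^2$, and $g$ is $b$-Lipschitz in the maximum norm. It follows that $B/b\in C(\Omega,[0,b])$, and that replacing $\Phi_1$ by $\Phi_2$ changes $B$ by at most $b\|\psi\|$. By (7), replacing $m_1$ by $m_2$ changes it by at most $\frac12b^2\|\nu\|$. This proves (11).

Taking suprema over $y$ gives (10)–(11) in general. Finally, if $m\in\mathbb W$, then $y\mapsto(m(y,\cdot),\Phi(\cdot,y))$ is continuous into $\mathcal M\times C(\Omega)$. Its composition with the Lipschitz single-type map $(A,B)$ is again continuous, so $(A/b,B/b)\in\mathbb D$. □

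Apart from Banach's fixed-point theorem, we use the Arzelà–Ascoli theorem and the following classical result. Both are needed only for Proposition 2(b), the part that goes beyond the proof in [15].

***Krasnoselskii's theorem*** ([7]; see also [12])

*Let $D$ be a non-empty closed convex subset of a Banach space $E$. Let $P,Q:D\to E$ satisfy $P(p)+Q(p')\in D$ for all $p,p'\in D$. If $P$ is continuous with relatively compact range and $Q$ is a contraction, then $P+Q$ has a fixed point in $D$.*

### A.2 Proofs of Propositions

***Proof of Proposition 1***

We follow the standard argument for convex sets [1, 5]. Put $F(\mu)=A(\mu,U[\mu])$. By Lemma 1 and (3), $F/b$ maps $\mathcal P^{(I)}$ into itself and $F$ is Lipschitz with constant $\kappa=\frac52b+L$. The RD reads $\dot\mu_t+b\mu_t=F(\mu_t)$. For continuous paths, the initial value problem is thus equivalent to

$$\mu_t=e^{-bt}\mu_0+\int_0^te^{-b(t-s)}F(\mu_s)\,\mathrm ds.$$

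For each type, the right-hand side is non-negative with mass $e^{-bt}+(1-e^{-bt})=1$. It therefore defines a self-map of $C([0,T],\mathcal P^{(I)})$. This set is complete for the norm $\sup_te^{-\kappa t}\|\mu_t\|$, in which the map has Lipschitz constant at most $\kappa/(\kappa+b)<1$. Banach's theorem concludes the proof. □

***Proof of Proposition 2***

(a) By Lemma 1, the right-hand side of (8) is a convex combination of two points of $\mathbb D$. Hence $\mathbb T$ maps $\mathbb D$ into itself.

Put $\lambda=L+b/2$, and give $\mathbb Y\times\mathbb X$ the norm $\|(m,\Phi)\|_*=\max\{\lambda\|m\|,\|\Phi\|\}$. Take $p_1,p_2\in\mathbb D$ and write $\mathbb T(p_i)=(m_i',\Phi_i')$. From (10), (11), and (3),

$$\begin{aligned}(\delta+b)\,\lambda\|m_1'-m_2'\|&\le(3b+L)\,\|p_1-p_2\|_*,\\ (\delta+b)\,\|\Phi_1'-\Phi_2'\|&\le\left(\frac{\delta L+b^2/2}{L+b/2}+b\right)\|p_1-p_2\|_*.\end{aligned}\tag{13}$$

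Both coefficients on the right are less than $\delta+b$: the first because $\delta>2b+L$, and the second because $\delta>b$. Thus $\mathbb T$ is a contraction of $\mathbb D$, with a constant $\gamma<1$ depending only on $\delta$, $b$, and $L$. By Banach's theorem it has exactly one fixed point.

(b) We apply Krasnoselskii's theorem to the splitting $\mathbb T=P+Q$ in (8). Convexity again gives $P(p)+Q(p')\in\mathbb D$ for all $p,p'\in\mathbb D$. The map $P$ is continuous by (3). Its range is relatively compact by (1), (2), and the Arzelà–Ascoli theorem. The map $Q$ differs by a constant from the map $\mathbb T$ of the utility $U\equiv0$. Therefore (13) with $L=0$ shows that $Q$ is a contraction for $\delta>2b$, in the norm with $\lambda=b/2$. Hence $\mathbb T$ has a fixed point.

In both cases, (5) gives the density of $m$ with respect to $\mu_0$. □

***Proof of Proposition 3***

Let $\epsilon_x$ denote the unit mass at $x$. For $r\in[0,1)$ and all types, put $m_r=\frac{1-r}2\epsilon_0+\frac{1+r}2\epsilon_1$, and take $\mu_0=m_0$. With $\chi(s)=\max\{-b/2,\min\{b/2,s\}\}$, define

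$$U(x,y,\mu)=\frac b2+(2x-1)\,\chi\!\left(L\int_\Omega(2z-1)\,\mu(0,\mathrm dz)\right).$$

Conditions (1)–(3) hold on all of $\mathcal M^{(I)}$, with $\phi(s)=bs$. Since $U[\mu_0]\equiv b/2$, the pair $(\mu_0,b/2)$ is a solution.

To construct another, set

$$k_r=\min\{b,2Lr\},\qquad D_r=\frac{2\delta r}{1-r^2},\qquad G_r(s)=s+\frac{1+r}{4\delta}s^2\quad(s\ge0).$$

Then $U(x,y,m_r)=\frac{b+k_r}2-k_r(1-x)$. As $r\to0$, we have $G_r(D_r)/r\to2\delta$ and $k_r/r\to2L>2\delta$. As $r\to1$, we have $G_r(D_r)\to+\infty$ while $k_r\le b$. By continuity, some $r\in(0,1)$ satisfies $G_r(D_r)=k_r$. For this $r$, define

$$s(x)=G_r^{-1}\big(k_r(1-x)\big),\qquad\Phi(x,y)=\frac{b+k_r}2-s(x).$$

The function $s$ decreases continuously from $D_r$ to 0, and $D_r\le k_r\le b$. Hence $\Phi\in\mathbb X_b$.

Because $\Phi$ increases in $x$, only the atom at 1 contributes to the integral in (6). The last term of (6) is thus

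$$\frac{1+r}{4\delta}s(x)^2=k_r(1-x)-s(x)=\Phi(x,y)-U(x,y,m_r),$$

so (6) holds. Because $\Phi(1,y)-\Phi(0,y)=D_r$, we also have

$$\big(\Phi-\langle\Phi,m_r\rangle\big)m_r=\frac{1-r^2}4D_r(\epsilon_1-\epsilon_0)=\delta(m_r-\mu_0),$$

which is (5) with its denominator cleared. Hence $(m_r,\Phi)$ is a second solution. □

***Proof of Proposition 4***

We have $0<\tau\le1$, so $(1-\tau)\mathrm{Id}+\tau\mathbb T$ maps the convex set $\mathbb D$ into itself and has the same fixed point as $\mathbb T$. Its Lipschitz constant for $\|\cdot\|_*$ is at most $1-\tau(1-\gamma)<1$, with $\gamma$ as in the proof of Proposition 2(a). □
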